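# The Minimax Regret of Bellman-Complete Reinforcement Learning with Adversarial Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits and in model-based reinforcement learning, regret scales with the square root of the log-size of the function class even when an adversary chooses the contexts. For model-free learning with a Bellman-complete class $\mathcal F$, the corresponding online estimation methods pay $\ln|\mathcal F|$ in place of $\sqrt{\ln|\mathcal F|}$. We show that no algorithm can avoid this. Suppose that the MDP has coverability $C$ from each initial state, that at most $S$ initial states occur, and that $\ln|\mathcal F|\le\kappa$. Up to factors of the horizon and of $\ln T$, the minimax regret over $T$ episodes is
$$\min\Big\{T,\ \sqrt{CT\kappa\min\{S,\kappa\}}\Big\}.$$
The lower bound needs only horizon $O(\ln^2T)$ and a schedule of initial states that is announced in advance. For large $S$, it is matched by a conditional posterior sampling algorithm in which the posterior is divided by its own running maximum.

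## 1 Introduction

An agent rarely controls the tasks it is given. Patients, customers and prompts arrive in an order that need not be random, and each may lead to a different part of the state space. In contextual bandits this causes no statistical difficulty. With $A$ actions and a realizable class $\mathcal F$, regret $O(\sqrt{AT\ln|\mathcal F|})$ is attainable for adversarial contexts (Foster and Rakhlin, 2020; Zhang, 2022), and this is nearly optimal even for i.i.d. contexts (Agarwal et al., 2012). Model-based reinforcement learning also retains a square-root dependence on the log-size of the class (Foster et al., 2021).

Model-free learning is less well understood. When the initial state is fixed or i.i.d., Bellman completeness and coverability give regret $\tilde O(H\sqrt{CT\ln|\mathcal F|})$ (Xie et al., 2023). That analysis charges present errors to past data, which fails when new initial states keep opening new regions. The alternative is to estimate Bellman residuals online. Agarwal and Zhang (2022) introduced a two-timescale method for this purpose, Foster et al. (2023) incorporated it into the estimation-to-decisions framework, and Liu et al. (2025) redesigned it to obtain $\sqrt T$ regret. The resulting estimation error is of order $\ln^2|\mathcal F|$, and the regret is of order $\sqrt T\ln|\mathcal F|$. The best lower bound we know of is the contextual bandit bound, of order $\sqrt{T\ln|\mathcal F|}$.

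Since $\ln|\mathcal F|$ stands for the number of parameters, this is a gap between linear and quadratic sample complexity. Is the second factor a defect of the estimators, or a property of the problem?

We answer this question using the conditional posterior of Dann, Mohri, Zhang and Zimmert (2021). They remove the double-sampling bias by normalizing the temporal difference likelihood separately for each next-step function. This splits learning into two levels: finding the right candidate, and learning each candidate's Bellman backup. With a fixed initial state the costs of the two levels add. We show that a changing initial state can force the inner cost to be paid again after each small advance at the outer level, so that the costs multiply. Our contributions are as follows.

- We prove that every algorithm suffers regret $\tilde\Omega(\min\{T,\sqrt{CT}\ln|\mathcal F|\})$ on some Bellman-complete problem with coverability $C$. This is the main result.
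- We give a closed-form conditional posterior with regret $O(\sqrt{CHT}\max\{\ln|\mathcal F|,H\})$ against adaptively chosen initial states.
- We determine the dependence on the number $S$ of initial states. For $S\le\ln|\mathcal F|$, learning each one from scratch is nearly minimax optimal, although all of them share one function class.

### 1.1 Further Related Work

Dann et al. (2021) remark that their method extends to adversarial initial states. Their decoupling coefficient links different episodes, however, and can grow with $S$ under our assumptions. They do not study structure that holds only for each initial state separately, or lower bounds.

Our algorithm combines their posterior with the cumulative optimism term of Zhang (2022) and the slow outer learning rate of Agarwal and Zhang (2022). The idea of penalizing a candidate when its probability reaches a new maximum is due to Liu et al. (2025), as is the resulting dependence on $T$ and $|\mathcal F|$. They state their MDP results for a fixed initial state, so we include a short direct analysis for our setting.

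The lower bound draws on several familiar devices. Bellman errors hidden by a random labeling of states appear in offline lower bounds (Foster et al., 2022; Jia et al., 2024). Combination locks with uninformative observations appear in agnostic policy learning (Krishnamurthy et al., 2025), and encrypted latent states appear in computational lower bounds (Golowich et al., 2024). Our conversion of a testing cost into $\sqrt T$ regret follows apple tasting (Helmbold et al., 2000). What is needed here is to impose that testing cost many times over while keeping a product class small, exactly complete and coverable.

## 2 Setting and Notation

**Episodes with chosen initial states.** We consider an MDP with horizon $H$, countably many states and finitely many actions. The transitions $P^h$ and rewards $r^h(x,a)\in[0,1]$ are fixed and unknown, and the total reward of an episode is at most one. In episode $t$, an adversary chooses $x_t^1$ based on the previous episodes. The agent follows a policy $\pi_t$ and observes $(x_t^h,a_t^h,r_t^h)_{h\le H}$. Its regret is
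$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(V_1^\star(x_t^1)-V_1^{\pi_t}(x_t^1)\big).$$

**Value function approximation.** The agent knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued state-action functions, and $\mathcal F_{H+1}=\{0\}$. Write $f^h(x)=\max_af^h(x,a)$. The greedy policy $\pi_f$ breaks ties toward the smallest action. The Bellman operator and residual are
$$[\mathcal T_hf^{h+1}](x,a)=r^h(x,a)+\mathbb E_{x'\sim P^h(x,a)}f^{h+1}(x'),\qquad \mathcal E_h(f)=f^h-\mathcal T_hf^{h+1}.$$
Let $\nu_h^f(x,a\mid x^1)$ be the probability that $\pi_f$, started at $x^1$, visits $(x,a)$ at step $h$.

**Assumption 1 (Completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $h$. In particular, $Q^\star\in\mathcal F$.

**Assumption 2 (Coverability from each initial state).** For every $x^1$ and $h$,
$$\sum_{x,a}\max_{f\in\mathcal F}\nu_h^f(x,a\mid x^1)\le C.$$

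For one initial state, the smallest such $C$ is the coverability coefficient of Xie et al. (2023). For a contextual bandit it is at most the number of actions.

## 3 Conditional Posterior Sampling with a Running Maximum

**Inner posterior.** For $g\in\mathcal F_h$, let
$$\ell_t^h(g,f^{h+1})=\big(g(x_t^h,a_t^h)-r_t^h-f^{h+1}(x_t^{h+1})\big)^2.$$
Following Dann et al. (2021), we attach to each $f^{h+1}$ a posterior over its possible backups:
$$q_t^h(g\mid f^{h+1})=\frac{\exp\big(-\eta\sum_{s<t}\ell_s^h(g,f^{h+1})\big)}{\sum_{g'\in\mathcal F_h}\exp\big(-\eta\sum_{s<t}\ell_s^h(g',f^{h+1})\big)}.$$

**Outer posterior.** A wrong candidate can look consistent until its inner posterior has converged. An adversary can exploit this by promoting many such candidates in turn. We therefore charge each candidate for the largest probability it has ever received. Starting from $m_0\equiv1/|\mathcal F|$, define
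$$w_t(f)=\frac{\exp\big(\lambda\sum_{s<t}f^1(x_s^1)\big)\prod_{h=1}^Hq_t^h(f^h\mid f^{h+1})^\alpha}{m_{t-1}(f)},\qquad p_t(f)=\frac{w_t(f)}{\sum_{f'}w_t(f')}.\tag{1}$$

> **Algorithm 1.** Input: $\mathcal F,\eta,\alpha,\lambda$. For $t=1,\dots,T$:
>
> 1. Observe $x_t^1$ and draw $f_t\sim p_t$ from (1).
> 2. Follow $\pi_{f_t}$ for one episode.
> 3. Set $m_t(f)=\max\{m_{t-1}(f),p_t(f)\}$ for all $f$.

Our concern is statistical, and we make no claim of computational efficiency.

## 4 Regret with Adversarial Initial States

**Upper bound.** Algorithm 1 tolerates any number of initial states.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\kappa\ge\max\{\ln|\mathcal F|,H\}$. With $\eta=1/16$, $\alpha=1/(24\kappa)$ and $\lambda=1/(8\sqrt{CHT})$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}(T)\le50\,\kappa\sqrt{CHT}.$$

**Main lower bound.** The next result applies to all algorithms, including those whose policies are history dependent or unrelated to $\mathcal F$.

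**Theorem 2.** *Let $T\ge512$, let $k$ be the smallest power of two with $k\ge8\log_2T$, and let $H=k^2+3$. Fix an integer $S\ge1$ and reals $C\ge400k^2$ and $\kappa\ge24k^5$. There are finite state and action spaces, a class with $\ln|\mathcal F|\le\kappa$, and a fixed sequence of initial states made of at most $S$ constant blocks, with the following property. For every algorithm, some MDP satisfying Assumptions 1 and 2 has*
$$\mathbb E\operatorname{Reg}(T)\ge c\min\Big\{T,\ k^{-4}\sqrt{CT\kappa\min\{S,\kappa\}}\Big\},$$
*where $c>0$ is universal.*

The theorem extends to longer horizons by appending steps with zero reward.

### 4.1 Interpretation of Theorem 2

**The minimax rate.** For a fixed initial state, Theorem 1 of Xie et al. (2023) states the following. Under Assumptions 1 and 2, the GOLF algorithm of Jin et al. (2021) has regret $O\big(H\sqrt{CT\ln(TH|\mathcal F|/\delta)\ln T}\big)$ with probability at least $1-\delta$.

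**Corollary 1.** *In the parameter range of Theorem 2, the minimax expected regret with at most $S$ distinct initial states is*
$$\tilde\Theta\Big(\min\Big\{T,\sqrt{CT\kappa\min\{S,\kappa\}}\Big\}\Big),$$
*where $\tilde\Theta$ hides only powers of $\ln T$.*

*Proof.* Theorem 2 gives the lower bound, and regret never exceeds $T$. If $S\ge\kappa$, apply Theorem 1. Otherwise, run a separate copy of GOLF for each initial state, with doubling horizons and $\delta=T^{-2}$. At most $T$ runs are started. A state that occurs $T_x$ times contributes $\tilde O(\sqrt{C\kappa T_x})$, and $\sum_x\sqrt{T_x}\le\sqrt{ST}$. ∎

For example, let $\kappa=\sqrt T$ and let $C$ be polylogarithmic. With one initial state the regret is $\tilde\Theta(T^{3/4})$. With $\sqrt T$ initial states it is $\tilde\Theta(T)$.

**Online estimation of Bellman residuals.** Consider any rule that selects a distribution $p_t$ on $\mathcal F$ and plays $\pi_{f_t}$ with $f_t\sim p_t$. Put
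$$\operatorname{err}_t=\mathbb E_{f\sim p_t}\sum_h\mathcal E_h(f)(x_t^h,a_t^h)^2.$$
In the spirit of Foster et al. (2023), say that the rule has *optimistic estimation error* $B$ if, for every $\mu>0$, it can be tuned to guarantee
$$\mathbb E\sum_t\big[V_1^\star(x_t^1)-f_t^1(x_t^1)+\mu\operatorname{err}_t\big]\le\mu B+T/\mu.\tag{2}$$

**Corollary 2.** *Under Assumption 1, $B=O(\kappa^2)$ is attainable whenever $\kappa\ge\max\{\ln|\mathcal F|,H\}$. If $24k^5\le\kappa\le\sqrt T$, then some class with $\ln|\mathcal F|\le\kappa$ requires $B=\tilde\Omega(\kappa^2)$.*

*Proof.* The first claim is Proposition 1 below with $\lambda=1/(768\kappa\mu)$. By Lemma 3 below, (2) implies regret $O(\sqrt{CHTB})$. Now apply Theorem 2 with $C=400k^2$ and $S=\lceil\kappa\rceil$. ∎

## 5 Proof Overview of Theorem 2

The proofs are in the appendix. The hard instance is assembled in three steps.

**A lock that is expensive to recognize.** A corridor contains many combination locks, all driven by the same actions. Each lock becomes active at a geometric time and then survives only while the actions match its hints. At most one lock is genuine, and keeping it alive earns the reward.

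If every lock behaved in this way, the policies that follow different locks would reach very different states, and coverability would be large. We therefore make the other locks, the decoys, expire within $2k$ steps of activation. Following a decoy then raises its probability of being active by only a factor $O(k)$, because locks activate continually.

The expiry is implemented by one bit, encrypted with an $L$-wise independent key. During the first $L$ visits, the agent can tell a decoy from a genuine lock essentially only by following it for $k$ steps. There are too many locks to try. Thus a corridor takes about $L$ visits to test, although its solution is described by $O(k)$ bits.

**From testing cost to regret.** Each task sends the agent to a random one of $N$ rooms. A room offers a safe reward and $K$ doors to corridors, and only one of the $NK$ corridors has a genuine lock. Over about $N^2KL$ episodes, testing the doors and ignoring them both cost about $NKL$. Coverability does not depend on $N$.

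**Paying for the keys only once.** We present $I$ tasks in sequence, which gives regret of order $\sqrt{IKLT}$. A candidate that is wrong on every task would ordinarily need $I$ keys to describe its backup. To prevent this, the states of each task display the solutions of all earlier tasks, and a candidate vanishes wherever the display contradicts it. Its backup then involves only the key of its first wrong guess. Hence $\ln|\mathcal F|=\tilde O(I+L)$, while the regret depends on the product $IL$.

## 6 Conclusion

With adversarial initial states, the two levels of the conditional posterior correspond to two costs that every learner must pay, and those costs multiply. This determines the minimax dependence on the number of episodes, coverability, class size and number of initial states, up to factors of the horizon and $\ln T$.

We have not determined the optimal dependence on the horizon. Our construction also uses coverability over the greedy policies of $\mathcal F$, as in the upper bounds it matches. Whether the separation persists when all policies are coverable remains open.

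## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- A. Agarwal, T. Zhang. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. COLT, 2022.
- C. Dann, M. Mohri, T. Zhang, J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.
- D. Foster, N. Golowich, J. Qian, A. Rakhlin, A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS, 2023.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
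- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
- H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
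- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.

# Appendix

## A Full Proof of Theorem 1

Fix $f\in\mathcal F$ and write $\bar g=\mathcal T_hf^{h+1}$, which belongs to $\mathcal F_h$. State-action functions are evaluated at $(x_t^h,a_t^h)$. The expectation $\mathbb E_g$ is over $g\sim q_t^h(\cdot\mid f^{h+1})$, and $\mathbb E_t^h$ conditions on everything up to and including $a_t^h$. Define
$$\Delta(g)=\ell_t^h(g,f^{h+1})-\ell_t^h(\bar g,f^{h+1}),\qquad u_t^h(f)=\mathbb E_g(g-\bar g)^2,$$
$$\xi_t^h(f)=-\ln\mathbb E_ge^{-\eta\Delta(g)}=\ln\frac{q_{t+1}^h(\bar g\mid f^{h+1})}{q_t^h(\bar g\mid f^{h+1})},$$
$$\delta_t^h(f)=\eta\Delta(f^h)-\xi_t^h(f)=\ln\frac{q_t^h(f^h\mid f^{h+1})}{q_{t+1}^h(f^h\mid f^{h+1})}.$$

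The first lemma describes a single update of the inner posterior.

**Lemma 1.** *For $\eta=1/16$, we have $|\delta_t^h|\le1/4$ and*
$$\mathbb E_t^he^{-\xi_t^h}\le e^{-\eta u_t^h/2},\qquad \mathbb E_t^h\delta_t^h\ge\eta\big(\mathcal E_h(f)^2-u_t^h\big),\qquad(\delta_t^h)^2\le\eta\big(2\mathcal E_h(f)^2+7u_t^h\big).$$

*Proof.* The losses lie in $[0,4]$, so $|\delta_t^h|\le4\eta$. The target $Y=r_t^h+f^{h+1}(x_t^{h+1})$ lies in $[0,2]$ and has conditional mean $\bar g$. Moreover,
$$\Delta(g)=(g-\bar g)^2-2(g-\bar g)(Y-\bar g),\qquad|\Delta(g)|\le4|g-\bar g|.$$
Hoeffding's lemma gives
$$\mathbb E_t^he^{-\eta\Delta(g)}\le e^{-\eta(1-2\eta)(g-\bar g)^2}\le1-\eta(g-\bar g)^2/2.$$
Averaging over $g$ proves the first inequality. The second follows from $\xi_t^h\le\eta\mathbb E_g\Delta(g)$ and $\mathbb E_t^h\Delta(g)=(g-\bar g)^2$.

Since $|\eta\Delta|\le1/4$, we have $|\xi_t^h|\le e^{1/2}\eta\mathbb E_g|\Delta(g)|\le7\eta\sqrt{u_t^h}$. Thus $(\delta_t^h)^2\le32\eta^2\mathcal E_h(f)^2+98\eta^2u_t^h$, which proves the third. ∎

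We next bound the inner errors, weighted by the outer posterior.

**Lemma 2.** $\displaystyle\eta\,\mathbb E\sum_t\mathbb E_{f\sim p_t}\sum_hu_t^h(f)\le4\kappa\,\mathbb E\sum_fm_T(f)+2.$

*Proof.* Let $U(f)=\frac\eta2\sum_{t,h}u_t^h(f)$. Iterating the first inequality of Lemma 1 gives
$$\mathbb E\exp\Big(U(f)-\sum_{t,h}\xi_t^h(f)\Big)\le1.$$
The sum of the $\xi_t^h(f)$ telescopes to at most $\ln|\mathcal F|$. Hence $\mathbb Ee^{U(f)}\le|\mathcal F|$, and
$$\mathbb E(U(f)-2\kappa)_+\le\mathbb Ee^{U(f)-2\kappa}\le1/|\mathcal F|.$$
Since $p_t\le m_T\le1$, the left side of the lemma is at most
$$2\,\mathbb E\sum_fm_T(f)U(f)\le4\kappa\,\mathbb E\sum_fm_T(f)+2\sum_f\mathbb E(U(f)-2\kappa)_+.\qquad∎$$

The denominator in (1) cancels the first term of this bound.

**Proposition 1.** *Under Assumption 1, with $\kappa,\eta,\alpha$ as in Theorem 1 and any $\lambda>0$,*
$$\mathbb E\sum_t\Big[\lambda\big(V_1^\star(x_t^1)-f_t^1(x_t^1)\big)+\frac{\operatorname{err}_t}{768\kappa}\Big]\le3\kappa+\frac{\lambda^2T}2.$$

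*Proof.* Let $W_t=\sum_fw_t(f)$ and $\delta_t=\sum_h\delta_t^h$. Then
$$\frac{W_{t+1}}{W_t}=\mathbb E_{f\sim p_t}\Big[e^{\lambda f^1(x_t^1)}\cdot e^{-\alpha\delta_t(f)}\cdot\frac{m_{t-1}(f)}{m_t(f)}\Big].$$
Whenever $m_t(f)>m_{t-1}(f)$, we have $m_t(f)=p_t(f)$. Therefore
$$\mathbb E_{p_t}\big[(m_{t-1}/m_t)^3\big]\le\mathbb E_{p_t}[m_{t-1}/m_t]=1-\sum_f\big(m_t(f)-m_{t-1}(f)\big).$$
Apply Hölder's inequality with three equal exponents. For the first factor use Hoeffding's lemma. For the second use $e^{-x}\le1-x+x^2$, which applies because $|3\alpha\delta_t|\le1$. We obtain
$$\ln\frac{W_{t+1}}{W_t}\le\lambda\mathbb E_{p_t}f^1(x_t^1)+\frac{3\lambda^2}8+\mathbb E_{p_t}\big[-\alpha\delta_t+3\alpha^2\delta_t^2\big]-\frac13\sum_f\big(m_t(f)-m_{t-1}(f)\big).$$
We have $\delta_t^2\le H\sum_h(\delta_t^h)^2$ and $3\alpha H\le1/8$. By Lemma 1, the third term has expectation at most
$$\alpha\eta\,\mathbb E\Big[-\tfrac12\operatorname{err}_t+2\,\mathbb E_{p_t}\sum_hu_t^h\Big].$$
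Sum over $t$ and apply Lemma 2. As $8\alpha\kappa=1/3$, the terms containing $m_T$ cancel:
$$\mathbb E\ln\frac{W_{T+1}}{W_1}\le\mathbb E\sum_t\Big[\lambda f_t^1(x_t^1)-\frac{\alpha\eta}2\operatorname{err}_t\Big]+\frac{3\lambda^2T}8+\frac13+4\alpha.$$
For a lower bound, keep only $Q^\star$ in $W_{T+1}$. Since $p_1$ is uniform and $m_0/m_T\ge1/|\mathcal F|$,
$$\ln\frac{W_{T+1}}{W_1}\ge\lambda\sum_tV_1^\star(x_t^1)-\alpha\sum_t\delta_t(Q^\star)-2\kappa.$$
Finally, $\delta_t^h(Q^\star)=-\xi_t^h(Q^\star)$ has nonpositive mean by Lemma 1 and Jensen's inequality. Comparing the two bounds proves the claim. ∎

The last ingredient is a standard decoupling argument, applied within one episode.

**Lemma 3.** *Under Assumption 2, any rule that plays $\pi_{f_t}$ with $f_t\sim p_t$ satisfies, for all $\mu>0$,*
$$\mathbb E\operatorname{Reg}(T)\le\mathbb E\sum_t\big[V_1^\star(x_t^1)-f_t^1(x_t^1)+\mu\operatorname{err}_t\big]+\frac{CHT}{4\mu}.$$

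*Proof.* Condition on the past and on $x_t^1$. Telescoping along a trajectory gives the identity of Jiang et al. (2017),
$$f^1(x_t^1)-V_1^{\pi_f}(x_t^1)=\sum_h\sum_{x,a}\nu_h^f\,\mathcal E_h(f).$$
Let $\bar\nu_h=\mathbb E_{p_t}\nu_h^f$. By the AM–GM inequality on the support of $\bar\nu_h$,
$$\mathbb E_{p_t}\sum_{x,a}\nu_h^f\mathcal E_h(f)\le\mu\,\mathbb E_{p_t}\sum_{x,a}\bar\nu_h\mathcal E_h(f)^2+\frac1{4\mu}\sum_{x,a}\frac{\mathbb E_{p_t}[(\nu_h^f)^2]}{\bar\nu_h}.$$
The last sum is at most $\sum_{x,a}\max_f\nu_h^f\le C$, and $(x_t^h,a_t^h)$ has law $\bar\nu_h$. Sum over $h$ and $t$. ∎

*Proof of Theorem 1.* Combine Proposition 1 with Lemma 3 at $\mu=1/(768\kappa\lambda)$:
$$\mathbb E\operatorname{Reg}(T)\le\frac{3\kappa}\lambda+\frac{\lambda T}2+192\kappa\lambda CHT\le50\kappa\sqrt{CHT}.\qquad∎$$

## B Full Proof of Theorem 2

### B.1 The MDPs

Fix positive integers $I,K,L$ with $512IKL\le T$. Let $N$ be the largest even integer with $2N^2IKL\le T$. Then
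$$N\ge16,\qquad N\ge\tfrac12\sqrt{T/(2IKL)}.$$
Set
$$M=2^{k/2},\qquad\gamma=1/k,\qquad\rho=1/(2k),\qquad D=NK.$$
Note that $D,L\le T\le2^{k/8}$ and $k\ge128$. The actions are $0,\dots,K$. A *door* is a pair $d=(o,a)\in[N]\times[K]$, and $o$ is its *room*.

**Hidden parameters.** The *solution* is a sequence $\theta=(\theta_1,\dots,\theta_I)$, where $\theta_i=(d_i,j_i)$ consists of a door and a lock index in $[M]$. A *prefix* $\sigma$ is any sequence of fewer than $I$ such pairs. It is *true* if $\sigma=\theta_{<i}$ for some $i\in[I]$.

A *key* is a function $\chi:\mathbb F_{2^k}\to\{0,1\}$ given by the first bit of a polynomial of degree less than $L$. There are at most $2^{kL}$ keys. For a uniformly random polynomial, the values at any $L$ distinct points are independent fair bits. The MDP has one key for each task $i$, door $d$, lock $j\in[M]$ and position $s\in[k^2+1]$.

**Step 1.** The initial states are the tasks $i\in[I]$. Every action gives reward zero and leads to $(\theta_{<i},o)$, with $o$ uniform in $[N]$. The schedule presents the tasks in order, each for $2N^2KL$ episodes. Any remaining episodes repeat task $I$.

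**Step 2.** At $(\sigma,o)$, action $0$ gives reward $1/4$ and leads to an absorbing sink with zero reward. An action $a\ge1$ gives reward zero. If $\sigma$ is true, it leads to position $1$ of *corridor* $(\sigma,d)$, where $d=(o,a)$, with all locks waiting. Otherwise it leads to the sink.

**Corridor states.** Position $s\in[k^2+1]$ corresponds to step $h=s+2$. A state consists of $(\sigma,d)$ and, for each lock $j\in[M]$:

- a status in $\{\text{waiting},\text{active},\text{dead}\}$;
- a hint $b_j\in\{0,1\}$;
- a nonce $z_j\in\mathbb F_{2^k}$ and a cipher bit $y_j\in\{0,1\}$.

If $\sigma$ is not true, every action leads to the sink with reward zero. Suppose that $\sigma=\theta_{<i}$. Lock $j$ is *genuine* if $(d,j)=\theta_i$, and is a *decoy* otherwise. The *mark* of an active decoy is $y_j\oplus\chi(z_j)$, where $\chi$ is its key at the current position.

**Corridor transitions.** Action $a$ *matches* lock $j$ if $a\equiv b_j\pmod2$. Positions $1,\dots,k^2$ are divided into $k$ consecutive *stages* of length $k$. The last position of a stage is a *checkpoint*. Given the state and action at a position $s\le k^2$, the locks move independently as follows.

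1. A dead lock stays dead.
2. A waiting lock becomes active with probability $\gamma$ and otherwise keeps waiting. A newly active decoy receives a Bernoulli$(\rho)$ mark.
3. An active lock that is not matched dies.
4. Away from checkpoints, a matched active lock stays active and keeps its mark, if it has one.
5. At a checkpoint, a matched active genuine lock dies with probability $\rho$ and otherwise stays active. A matched active decoy dies if its mark is $1$, and otherwise stays active with its mark set to $1$.

At every new position, including the first, all hints and nonces are drawn uniformly and independently. The cipher bit of an active decoy is chosen to encode its mark. All other cipher bits are fresh fair bits.

**Corridor rewards.** Rewards are zero except at position $k^2+1$ of a corridor with a genuine lock. There the reward is one if that lock is waiting, or is active and matched, and is zero otherwise.

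Marks are functions of the state, so these rules define an MDP. Every episode has total reward at most one.

### B.2 The Function Class

Let $\Gamma_s$ be the set of multiples of $2^{-3k(k^2+1-s)}$ in $[0,1]$. A *table* at position $s$ is a triple $\phi=(\phi_{\rm w},\phi_0,\phi_1)\in\Gamma_s^3$. The *reading* of lock $j$ with key $\chi$ and table $\phi$ is the state-action function
$$\begin{cases}\phi_{\rm w}&\text{if $j$ is waiting},\\ \phi_{y_j\oplus\chi(z_j)}&\text{if $j$ is active and matched},\\0&\text{otherwise.}\end{cases}$$

The *canonical table* at position $s$ is $(v_s,v_s',v_s')$. Here $v_{k^2+1}=v'_{k^2+1}=1$ and
$$v_s=(1-\gamma)v_{s+1}+\gamma v'_{s+1},\qquad v_s'=\big(1-\rho\,\mathbf 1\{s\text{ is a checkpoint}\}\big)v'_{s+1}.$$
Its entries lie in $\Gamma_s$ and are at least $(1-\rho)^k\ge1/2$. A reading with this table does not depend on the key.

A member of $\mathcal F_{s+2}$ is specified by a length $n\in[I]$, a sequence of pairs $\vartheta_i=(d_i',j_i')$ for $i\le n$, one key $\chi$, and one table $\phi$. It is defined as follows.

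- On corridor $(\vartheta_{<i},d_i')$ with $i<n$, it is the canonical reading of lock $j_i'$.
- On corridor $(\vartheta_{<n},d_n')$, it is the reading of lock $j_n'$ with $\chi$ and $\phi$.
- Everywhere else, including the sink, it is zero.

A member of $\mathcal F_2$ is specified by such a sequence and a number $v\in\Gamma_1$. It assigns $1/4$ to action $0$. At prefix $\vartheta_{<i}$, it assigns to door $d_i'$ the value $v_1$ if $i<n$, and $v$ if $i=n$. All its other values are zero.

Finally, $\mathcal F_1$ consists of all action-independent functions from $[I]$ to $\{1/4+(v-1/4)_+/N:v\in\Gamma_1\}$. The class does not depend on the hidden parameters.

**Lemma 4 (Size).** $\ln|\mathcal F|\le6k^3(I+L)+11k^5$.

*Proof.* There are at most $(2DM)^I\le2^{kI}$ sequences, $2^{kL}$ keys and $2^{10k^3}$ tables. Each of the $k^2+2$ classes $\mathcal F_2,\dots,\mathcal F_H$ therefore has binary log-size at most $k(I+L)+10k^3$. Also $\log_2|\mathcal F_1|\le4k^3I$. Add these bounds. ∎

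**Lemma 5 (Completeness).** *Every MDP in the family satisfies Assumption 1. At prefix $\theta_{<i}$, the function $Q_2^\star$ equals $v_1\ge1/2$ at door $d_i$, zero at every other door, and $1/4$ at action $0$.*

*Proof.* First consider one corridor with a true prefix, and a reading with parameters $(j,\chi,\phi)$ at position $s+1$. We compute its backup. If $j$ is active at the next position, a matching action attains the maximum there.

Suppose that $j$ is a decoy. Let $\varepsilon$ be the fraction of nonces on which $\chi$ differs from the lock's key at position $s+1$, and put $\bar\phi_c=(1-\varepsilon)\phi_c+\varepsilon\phi_{1-c}$ for $c\in\{0,1\}$. The backup is the reading of $j$ with the lock's own key at position $s$ and with table
$$\psi_{\rm w}=(1-\gamma)\phi_{\rm w}+\gamma\big((1-\rho)\bar\phi_0+\rho\bar\phi_1\big),\qquad(\psi_0,\psi_1)=\begin{cases}(\bar\phi_1,0)&\text{at a checkpoint},\\(\bar\phi_0,\bar\phi_1)&\text{otherwise.}\end{cases}$$

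Suppose that $j$ is genuine, and put $\bar\phi=(\phi_0+\phi_1)/2$. The backup is a reading of $j$ with
$$\psi_{\rm w}=(1-\gamma)\phi_{\rm w}+\gamma\bar\phi,\qquad\psi_0=\psi_1=\big(1-\rho\,\mathbf 1\{s\text{ is a checkpoint}\}\big)\bar\phi.$$
In particular, the canonical reading of a genuine lock backs up to the canonical reading. In both cases the coefficients are multiples of $2^{-3k}$, because $k$ is a power of two and $\varepsilon$ is a multiple of $2^{-k}$. Thus $\psi\in\Gamma_s^3$.

Now take a member of $\mathcal F_{s+3}$ with sequence $\vartheta_1,\dots,\vartheta_n$. Let $n'$ be the first index at which $\vartheta$ differs from $\theta$, or $n$ if there is none.

- For $i<n'$, the function reads a genuine lock canonically, and so does its backup.
- For $i=n'$, the prefix is true, and the backup is some reading of lock $j_{n'}'$.
- For $i>n'$, the prefix $\vartheta_{<i}$ is not true, so the backup is zero on that corridor.

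The backup also vanishes everywhere else. It is therefore a member of $\mathcal F_{s+2}$ with sequence $\vartheta_1,\dots,\vartheta_{n'}$.

The same argument gives $\mathcal T_2\mathcal F_3\subseteq\mathcal F_2$, since all locks are waiting on entry. A member of $\mathcal F_2$ has at most one nonzero door at each prefix, so averaging over rooms gives $\mathcal T_1\mathcal F_2\subseteq\mathcal F_1$. Lastly, $\mathcal T_H0$ is the member of $\mathcal F_H$ with sequence $\theta$ and the canonical table. Backing it up to step $2$ gives the stated values of $Q_2^\star$. ∎

### B.3 Coverability

Because $\mathcal F$ is a product class, a greedy policy may read a different lock at every position. The next lemma covers all such policies.

**Lemma 6.** *Every MDP in the family satisfies Assumption 2 with $C=400k^2K$.*

*Proof.* Fix a task, one of its corridors, and $f\in\mathcal F$. Consider $\pi_f$ started at the entrance of that corridor. At each position $s$, the function reads a single lock $J_s$; we regard the zero function as a reading with the zero table. The sequence $(J_s)$ is deterministic. The policy plays the hint of $J_s$ if that lock is active and the relevant table entry is positive. Otherwise it plays $0$.

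Define the *condition* of a lock to be its status together with its mark, if it has one. Given all conditions, the hints are independent fair bits. The match indicators of the locks $j\ne J_s$ are therefore independent fair bits, and are independent of the match indicator of $J_s$. Lock $J_s$ is matched with a probability in $[1/2,1]$ that depends only on its own condition. Hence the conditions evolve as independent Markov chains. Given the conditions at a position, the law of the state does not depend on $f$.

Fix a position $s\ge2$. The *age* of an active decoy is the number of transitions it has survived since becoming active. It is less than $2k$, because a decoy cannot survive two checkpoints. Let $\beta(c,\tau)$ be the probability that a decoy which is always matched is active at position $s$, with mark $c$ and age $\tau$. Then
$$\beta(c,0)\ge\rho\gamma(1-\gamma)^{s-2},\qquad\sum_{c,\tau}\beta(c,\tau)\le\sum_{\tau<2k}\gamma(1-\gamma)^{s-2-\tau}\le32k\gamma(1-\gamma)^{s-2}.\tag{3}$$
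The last step uses $(1-1/k)^{-2k}\le16$.

Let $G$ be the law of the condition at position $s$ of a decoy whose match probability is always $1/2$. Writing $c$ for "active with mark $c$", we have
$$G(c)=\sum_\tau\beta(c,\tau)2^{-\tau}.$$
Let $G_j$ be the corresponding law for decoy $j$ under $\pi_f$. Let $n_j(\tau)$ count the positions among the $\tau$ preceding $s$ at which $f$ reads lock $j$. Multiplying the match probabilities along each surviving path gives
$$G(c)\le G_j(c)\le\sum_\tau\beta(c,\tau)2^{-\tau+n_j(\tau)}.\tag{4}$$
The probability of waiting does not depend on the policy. The first inequality in (4) therefore implies $G_j(\text{dead})\le G(\text{dead})$.

Let $U$ be uniform on $[0,1]$, and let $\tau_c(U)$ be the nondecreasing quantile representation of the distribution $\tau\mapsto\beta(c,\tau)2^{-\tau}/G(c)$. Fix conditions $(\omega_j)$ for all decoys. By (4),
$$\prod_j\frac{G_j(\omega_j)}{G(\omega_j)}\le\prod_{j\text{ active}}\mathbb E\,2^{n_j(\tau_{\omega_j}(U))}\le\mathbb E\prod_{j\text{ active}}2^{n_j(\tau_{\omega_j}(U))}.$$
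Conditions with $G(\omega_j)=0$ also have $G_j(\omega_j)=0$ and can be ignored. The second step is Chebyshev's association inequality, which applies because all factors are nonnegative and nondecreasing in $U$.

Each position reads only one lock, so $\sum_jn_j(\tau)\le\tau$. The last expression is thus at most
$$\mathbb E\,2^{\max\{\tau_0(U),\tau_1(U)\}}\le\sum_c\frac{\sum_\tau\beta(c,\tau)}{G(c)}\le\frac{32k}\rho=64k^2,$$
by (3) and $G(c)\ge\beta(c,0)$.

A genuine lock has three possible conditions, and greedy policies use only two actions in a corridor. Consequently, the state-action law at position $s$ is at most $384k^2$ times a probability distribution that does not depend on $f$. At position $1$ the same bound is immediate.

Each of the $NK$ corridors is entered with probability at most $1/N$, and the sink contributes at most one. The sum in Assumption 2 is therefore at most $384k^2K+1$ for $h\ge3$. For $h=1$ and $h=2$ it is at most $1$ and $K+1$. ∎

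### B.4 The Cost of Testing a Door

Draw the $\theta_i$ and all key polynomials uniformly and independently. Fix an algorithm and a task $i$. Condition on $\theta_{<i}$ and on the history before the block of task $i$. These are independent of $\theta_i$ and of the keys of task $i$.

Let $\mathbb P_{d,j}$ be the law of the block when $\theta_i=(d,j)$. Let $\mathbb P_0$ be its law in an auxiliary environment where every lock of this task is a decoy and all corridor rewards are zero. The *$d$-stopped history* ends when door $d$ is chosen for the $L$-th time, or at the end of the block if that never happens.

**Lemma 7.** *If an event $E$ is determined by the $d$-stopped history, then*
$$\frac1M\sum_{j=1}^M\mathbb P_{d,j}(E)\ge\mathbb P_0(E)-\frac14.$$

*Proof.* We first remove the keys of door $d$. Before stopping, each is evaluated at no more than $L$ nonces. By $L$-wise independence, replacing these keys by uniformly random functions does not change the law of the stopped history.

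Next replace each function value by a fresh fair bit, and carry the marks as hidden variables. This can make a difference only if a nonce repeats for the same lock and position. That event has probability at most
$$M(k^2+1)\binom L2 2^{-k}\le k^2L^2/M.$$
Call the resulting stopped laws $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_{d,j}$. Under both, the cipher bits behind door $d$ are independent noise.

The initial mark of a decoy now affects nothing before its first checkpoint, so it may be drawn there. A matched decoy thus dies at its first checkpoint with probability $\rho$, exactly as a genuine lock does. We can therefore couple $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_{d,j}$ until lock $j$ is matched at its second checkpoint while active, or reaches the last position without dying. Either outcome requires one of the following during some visit to door $d$:

(a) lock $j$ is matched at all $k$ positions of some stage;

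(b) lock $j$ is still waiting at the start of the last stage.

We bound these events under $\tilde{\mathbb P}_0$, which does not depend on $j$. In each visit, (b) has probability $(1-\gamma)^{k(k-1)}\le e^{-(k-1)}\le1/M$.

For (a), all locks matched throughout a stage have the same string of $k$ hints. Their number is at most one plus the number of pairs of locks with equal strings. The hints are drawn uniformly whatever the actions, so the expectation is at most $1+\binom M2 2^{-k}\le2$. Averaged over $j$, event (a) has probability at most $2k/M$ per visit.

Adding the two replacement errors and the coupling error gives
$$\frac{2k^2L^2+(2k+1)L}M\le3k^22^{-k/4}\le\frac14.\qquad∎$$

**Proposition 2.** *For every algorithm, some MDP in the family has $\mathbb E\operatorname{Reg}(T)\ge\sqrt{IKLT}/200$.*

*Proof.* Continue with the block of task $i$. Call a door *tested* once it has been chosen $L$ times. Let $E_d$ be the event that $d$ is not among the first $D/2$ doors to be tested; this includes the case that $d$ is never tested. The event is determined by the $d$-stopped history.

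On every history, $E_d$ holds for at least half of the doors. Averaging Lemma 7 over $d$ therefore shows that $E_{d_i}$ has probability at least $1/4$.

The number of visits to the room of $d_i$ is binomial with mean $2NKL=2DL$. By the Chernoff bound, it is below $DL$ with probability at most $e^{-DL/4}\le1/8$. So with probability at least $1/8$, the event $E_{d_i}$ holds and that room is visited at least $DL$ times.

Call an episode a *mistake* if the agent chooses a door other than $d_i$, or is in the room of $d_i$ and does not choose it. On the event just described, there are two cases.

- If $d_i$ is tested, then $D/2$ other doors were tested before it. This gives at least $DL/2$ mistakes.
- If $d_i$ is not tested, there are at least $DL-L\ge DL/2$ mistakes in its room.

By Lemma 5, every mistake has $V_2^\star(x^2)-Q_2^\star(x^2,a^2)\ge1/4$. The expected regret of an episode is at least the expectation of this gap, so the block contributes at least $DL/64$. Summing over tasks, the expected regret averaged over the family is at least
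$$\frac{INKL}{64}\ge\frac{\sqrt{IKLT}}{200}.$$
Some member of the family attains at least the average. ∎

### B.5 Choice of Parameters

*Proof of Theorem 2.* Start with
$$K=\Big\lfloor\frac C{400k^2}\Big\rfloor,\qquad L=\Big\lfloor\frac\kappa{24k^3}\Big\rfloor,\qquad I=\min\{S,L\}.$$
These are positive integers, and $IKL\ge c'k^{-8}C\kappa\min\{S,\kappa\}$ for a universal $c'>0$.

If $512IKL\le T$, keep these values. Otherwise, repeatedly subtract one from a parameter that exceeds one, stopping as soon as $512IKL\le T$. Each subtraction at most halves the product, so in this case we end with $\sqrt{IKLT}\ge T/32$.

In both cases, Lemma 4 gives $\ln|\mathcal F|\le\kappa/2+11k^5\le\kappa$. Lemmas 5 and 6 give Assumptions 1 and 2, and the schedule has $I\le S$ blocks. Proposition 2 now yields
$$\mathbb E\operatorname{Reg}(T)\ge c\min\Big\{T,\ k^{-4}\sqrt{CT\kappa\min\{S,\kappa\}}\Big\}.\qquad∎$$
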